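# A SHORT CONVERGENCE PROOF FOR THE COLEMAN–YUAN TRUST REGION ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short, self-contained proofs of both convergence theorems of Coleman and Yuan for their trust region algorithm for equality constrained optimization. If the iterates stay in a compact set on which the constraint gradients are independent, and have finitely many limit points, then they converge to a point satisfying the second order necessary conditions. The rate is quadratic under the original local hypotheses, which include Lipschitz Hessians, second order sufficiency, a small line search constant and quadratically small Newton residuals. The algorithm is unchanged. The proofs use only Taylor's theorem, compactness and descent of the penalty function.

## 1. Introduction

The problem of interest is

$$\text{minimize } f(x)\quad\text{subject to}\quad c(x)=0, \tag{1.1}$$

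where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are twice continuously differentiable and $m<n$. Coleman and Yuan [6] treat (1.1) by approximately minimizing

$$p_\mu(x)=f(x)+\frac1{2\mu}\|c(x)\|^2$$

for a decreasing sequence of values of $\mu$. An iteration combines a vertical step toward feasibility with a trust region step that bends along a level set of $c$. Their main result has a global part [6, Theorem 3.1] and a local part [6, Theorem 4.1]. Its proof takes fourteen lemmas and several outside results. We know of no shorter proof. Our comparisons are with [6]; we have not examined the later journal paper [5].

We prove both parts, with three main simplifications.

1. Convergence of the iterates requires only that the steps tend to zero, and this follows from one comparison of penalty values (Lemma 3.3). The limit then inherits optimality from the stopping test. The summability and subsequence arguments of [6, Lemmas 3.5–3.7] are not needed.
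2. One expansion of the error $x-x_*$ (Lemma 4.1) gives the rate directly. We never differentiate a null space basis, and the bases used by the algorithm need not vary continuously.
3. Descent of the penalty function replaces both inductions in the local analysis [6, Lemmas 4.3 and 4.6].

The tools are familiar. The comparison in Lemma 3.3 is classical for penalty methods [9]; see also [10, proof of Lemma 4.3]. Lemma 3.2 is the standard trust region argument [12], of which [7] gives a concise version for other radius rules. The passage from vanishing steps to convergence is Ostrowski's [11]. Lemma 2.1, found in [6], is the defining behavior of a second order retraction [1]. The error bound (4.3) is due to Byrd and Nocedal [3], independence of the basis was studied by Byrd and Schnabel [4], and rates in terms of residuals go back to [8]. Confining iterates by descent is the idea of the capture theorem [2]. From [6] we keep the case distinction in Lemma 4.2 and the model error estimate in Theorem 4.2. All of these facts are proved here in the form we need.

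Section 2 states the algorithm, sections 3 and 4 prove the global and local theorems, and section 5 comments on the hypotheses. All norms are 2-norms.

## 2. Algorithm

Call $x$ *regular* if $A(x)=\nabla c(x)\in\mathbb R^{n\times m}$ has rank $m$. At such a point, let the columns of $Z$ be any orthonormal basis of the null space of $A^T$, and put

$$N=A(A^TA)^{-1},\qquad \lambda=-N^T\nabla f,\qquad W=\nabla^2f+\sum_j\lambda_j\nabla^2c_j,$$

$$g=Z^T\nabla f,\qquad H=Z^TWZ.$$

Then

$$A^TZ=0,\qquad A^TN=I,\qquad ZZ^T+NA^T=I. \tag{2.1}$$

The norm of $g$ and the eigenvalues of $H$ do not depend on the basis. They are continuous on the open set of regular points, because a continuous basis exists locally.

At a regular point $y$, the model is $q_y(h)=g(y)^Th+\frac12h^TH(y)h$. The curved step has the form

$$u_y(h)=y+d-\tfrac12N(y)\,c''(y)[d,d]+w_y(h),\qquad d=Z(y)h, \tag{2.2}$$

where $c''[d,d]$ has components $d^T\nabla^2c_j\,d$. We require $w_y(h)=o(\|h\|^2)$, uniformly on compact sets of regular points. The stronger requirement $w_y(h)=O(\|h\|^3)$ of [6] is needed only in section 4. The two choices proposed in [6] are $w_y=0$ and $u_y(h)=y+d+N(y)[c(y)-c(y+d)]$. By Taylor's theorem both meet the first requirement, and both meet the second where $c''$ is Lipschitz.

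Fix positive constants $\mu_0,\kappa,\gamma_1,\gamma_2$, constants $\rho$, $\sigma$, $\eta_1<\eta_2$, $\tau_1<\tau_2$ in $(0,1)$, a tolerance $0\le\epsilon<1/5$, and positive numbers $\theta_i\to0$. Set

$$\mu_i=\min\{\rho\mu_{i-1},\mu_{i-1}^{6/5}\},\qquad \bar\Delta_i=\kappa\mu_{i-1}^{2/5}.$$

Both sequences decrease to zero, and for large $i$

$$\mu_i=\mu_{i-1}^{6/5},\qquad \bar\Delta_i^3=\kappa^3\mu_i. \tag{2.3}$$

We call the inner loop with parameter $\mu_i$ *stage $i$*. It stops at the first iterate $x$ satisfying

$$\begin{aligned}
&\text{(a)}\quad \|g(x)\|\le\mu_i^{1/2},\\
&\text{(b)}\quad \|c(x)\|\le\mu_i\max\{\|\lambda(x)\|/\sigma,\,1\},\\
&\text{(c)}\quad \operatorname{eig}_{\min}H(x)\ge-\theta_i.
\end{aligned}\tag{2.4}$$

A *trial step* at $y$ with radius $\Delta$ is a vector $h$ with $\|h\|\le\Delta$ that satisfies the following three conditions, in which $g=g(y)$ and $H=H(y)$. The first two are

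$$q_y(h)\le-\gamma_1\|g\|\min\{\Delta,\|g\|/\|H\|\}, \tag{2.5}$$

$$q_y(h)\le\Delta^2\operatorname{eig}_{\min}(H)/\gamma_2, \tag{2.6}$$

where the minimum means $\Delta$ if $H=0$. The third applies when $H$ is positive definite and $\|H^{-1}\bar g\|\le\Delta$ for all $\bar g$ with $\|\bar g-g\|\le\epsilon\|g\|$. It then requires

$$\|Hh+g\|\le\epsilon\|g\|. \tag{2.7}$$

**Algorithm 2.1** (Coleman and Yuan, with $\mu_{\min}=0$). Choose $x_0$ and $\Delta>0$, and set $k=0$. For $i=1,2,\dots$, set $\Delta:=\min\{2\Delta,\bar\Delta_i\}$, write $p=p_{\mu_i}$, and repeat the following while $x_k$ fails (2.4).

1. If (2.4b) holds, set $y_k=x_k$. Otherwise let $v=-N(x_k)c(x_k)$. Starting from $\beta=1$, replace $\beta$ by a number in $[\tau_1\beta,\tau_2\beta]$ until
$$p(x_k+\beta v)-p(x_k)\le\sigma\beta\nabla p(x_k)^Tv. \tag{2.8}$$
Then set $\beta_k=\beta$ and $y_k=x_k+\beta_kv$.
2. Compute a trial step $h$ at $y_k$ and the ratio $r=[p(u_{y_k}(h))-p(y_k)]/q_{y_k}(h)$. While $r<\eta_1$, divide $\Delta$ by 4 and recompute both. Denote the accepted step and radius by $h_k$ and $\Delta_k$.
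3. If $r>\eta_2$, set $\Delta:=\min\{2\Delta,\bar\Delta_i\}$. In either case set $x_{k+1}=u_{y_k}(h_k)$ and increase $k$ by one.

Three points are implicit in [6]. First, $x_k$ and $y_k$ are regular, since otherwise the steps are undefined. Second, the case $q_{y_k}(h)=0$ needs a convention; we take $h=0$ and $r=1$. Third, the model uses $H$ itself. Approximations to $H$ are mentioned in [6], but the analysis there uses $H$, both in its equation (3.10) and in its section 4.

Below, $i$ denotes the stage containing iteration $k$, and $z_i$ is the point at which stage $i$ stops. A stage may contain no iterations. If there are only finitely many iterations in all, we regard the last iterate as the limit.

**Lemma 2.1.** *As $h\to0$, uniformly for $y$ in a compact set of regular points,*

$$f(u_y(h))-f(y)-q_y(h)=o(\|h\|^2),\qquad c(u_y(h))-c(y)=o(\|h\|^2).$$

*Both errors are $O(\|h\|^3)$ if the second derivatives are Lipschitz near this set and $w_y(h)=O(\|h\|^3)$ uniformly on it.*

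*Proof.* Let $\phi$ be $f$ or one of the $c_j$. By (2.2) and Taylor's theorem at $y$,

$$\phi(u_y(h))-\phi(y)=\nabla\phi^Td+\tfrac12d^T\nabla^2\phi\,d-\tfrac12\nabla\phi^TN\,c''[d,d]$$

up to an error of the stated order. For $\phi=f$ the right side is $q_y(h)$, by the definition of $\lambda$. For $\phi=c_j$ it vanishes, by (2.1). ∎

## 3. Global Convergence

**Assumption 3.1.** *The iterates $x_k$ lie in a compact set $D$ of regular points.*

This follows from [6, Assumption 3.1], which places the iterates in a bounded set on which $\|N\|$ is bounded. Indeed, the smallest singular value of $A$ is $1/\|N\|$, so the closure of that set consists of regular points.

Our first lemma obtains the global and the local properties of the line search from one inequality.

**Lemma 3.1.** *Under Assumption 3.1 there is $b>0$ such that, whenever (2.4b) fails, the line search ends and*

$$p_{\mu_i}(y_k)\le p_{\mu_i}(x_k)-b\mu_i.$$

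*If also $\sigma<1-1/\sqrt2$ and $\mu_i+\|c(x_k)\|$ is small enough, then $\beta_k=1$.*

*Proof.* Write $x=x_k$, $\mu=\mu_i$, $c=c(x)$ and $\lambda=\lambda(x)$. Failure of (2.4b) means that $\|c\|>\mu$ and $\|\lambda\|<\sigma\|c\|/\mu$. Hence

$$s:=\nabla p_\mu(x)^Tv=\lambda^Tc-\|c\|^2/\mu\le-(1-\sigma)\|c\|^2/\mu.$$

For $0\le\beta\le1$ the points $x+\beta v$ lie in a fixed ball, and $v=O(\|c\|)$. Thus

$$\begin{aligned}
f(x+\beta v)&=f(x)+\beta\lambda^Tc+O(\beta^2\|c\|^2),\\
c(x+\beta v)&=(1-\beta)c+O(\beta^2\|c\|^2).
\end{aligned}\tag{3.1}$$

Since $c$ is bounded on $D$, there is a constant $K$ such that

$$p_\mu(x+\beta v)-p_\mu(x)\le\beta s+\beta^2T\|c\|^2/\mu,\qquad T=\tfrac12+K(\mu+\|c\|).$$

So (2.8) holds whenever

$$\beta T\le(1-\sigma)^2. \tag{3.2}$$

As $T$ has a uniform bound $\bar T$, the search ends with $\beta_k\ge\beta_{\min}:=\min\{1,\tau_1(1-\sigma)^2/\bar T\}$. The decrease is at least $\sigma\beta_k|s|\ge\sigma(1-\sigma)\beta_{\min}\mu$. Finally, if $(1-\sigma)^2>\frac12$, then $\beta=1$ satisfies (3.2) when $\mu+\|c\|$ is small. ∎

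Accepted trial steps do not increase $p_{\mu_i}$, by (2.5). Therefore

$$p_{\mu_i}(x_{k+1})\le p_{\mu_i}(y_k)\le p_{\mu_i}(x_k). \tag{3.3}$$

**Lemma 3.2.** *Under Assumption 3.1 every stage terminates.*

*Proof.* Fix $i$, and put $p=p_{\mu_i}$ and $\chi=\max\{\|g\|,-\operatorname{eig}_{\min}H\}$. Let $C$ be a compact set of regular points and let $a>0$. Consider trial steps at points $y\in C$ with $\chi(y)\ge a$. Since $\|H(y)\|$ is bounded and $\Delta\le\bar\Delta_i$, conditions (2.5) and (2.6) give

$$-q_y(h)\ge a'\Delta^2$$

for some constant $a'>0$. By Lemma 2.1, $p(u_y(h))-p(y)-q_y(h)=o(\Delta^2)$ uniformly. Hence there is $\Delta_*>0$ such that every such step with $\Delta\le\Delta_*$ is accepted.

Taking $C=\{y_k\}$ shows that step 2 ends if $\chi(y_k)>0$. If $\chi(y_k)=0$, then $q_{y_k}\ge0$, so (2.5) forces $q_{y_k}(h)=0$ and step 2 ends at once.

Suppose the stage has infinitely many iterations. By (3.3) and compactness, $p(x_k)-p(x_{k+1})\to0$. Lemma 3.1 then shows that (2.4b) holds from some index $k_0$ on. For these $k$ we have $y_k=x_k\in D$, and (2.4a) or (2.4c) fails. Apply the first paragraph with $C=D$ and $a=\min\{\mu_i^{1/2},\theta_i\}$. Only radii above $\Delta_*$ are reduced, so $\Delta_k\ge\min\{\Delta_{k_0},\Delta_*/4\}$. Then $p(x_k)-p(x_{k+1})\ge\eta_1a'\Delta_k^2$ stays away from zero, a contradiction. ∎

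In particular $i\to\infty$ as $k\to\infty$.

**Lemma 3.3.** *Under Assumption 3.1, $\|c(x_k)\|^2=O(\mu_i)$.*

*Proof.* Stage $i\ge2$ starts at $z_{i-1}$, so $p_{\mu_i}(x_k)\le p_{\mu_i}(z_{i-1})$. Since $f$ and $\lambda$ are bounded on $D$, (2.4b) at $z_{i-1}$ and (2.3) give

$$\|c(x_k)\|^2\le\|c(z_{i-1})\|^2+2\mu_i[f(z_{i-1})-f(x_k)]=O(\mu_{i-1}^2+\mu_i)=O(\mu_i).\qquad∎$$

**Theorem 3.1.** *Let Assumption 3.1 hold and let $\{x_k\}$ have finitely many limit points. Then $\{x_k\}$ converges to a point $x_*$ satisfying the second order necessary conditions*

$$c(x_*)=0,\qquad g(x_*)=0,\qquad H(x_*)\succeq0.$$

*Proof.* To prove convergence we may suppose the sequence is infinite. By Lemma 3.3, $y_k-x_k=O(\|c(x_k)\|)\to0$. So $y_k$ eventually lies in a compact neighborhood of $D$ consisting of regular points. As $\|h_k\|\le\bar\Delta_i\to0$, (2.2) gives $x_{k+1}-y_k\to0$. Hence $x_{k+1}-x_k\to0$.

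Choose $R>0$ so that distinct limit points are more than $3R$ apart. Eventually each iterate is within $R$ of a limit point and each step is shorter than $R$. That limit point then cannot change with $k$. It is therefore the only one, and $\{x_k\}$ converges to it.

The points $z_i$ have the same limit $x_*$. Letting $i\to\infty$ in (2.4) at $z_i$ gives the three conditions. ∎

## 4. Local Quadratic Convergence

We collect the hypotheses used in [6, section 4].

**Assumption 4.1.** *The algorithm generates an infinite sequence converging to a regular local minimizer $x_*$ of (1.1), and:*

1. *$H(x_*)$ is positive definite;*
2. *near $x_*$, the second derivatives of $f$ and $c$ are Lipschitz and $w_y(h)=O(\|h\|^3)$ uniformly in $y$;*
3. *$\sigma<1-1/\sqrt2$.*

The bound on $\sigma$ enters [6, Theorem 4.1] through [6, Lemma 4.2]. Some such bound is necessary; see section 5.

The set $\{x_k\}\cup\{x_*\}$ is compact and consists of regular points, so section 3 applies. Near $x_*$, the eigenvalues of $H$ lie in a fixed interval $[\alpha,M]$ with $\alpha>0$, and $W$ is Lipschitz. Put $e_k=x_k-x_*$ and $\ell=f+\lambda(x_*)^Tc$. Then $\nabla\ell(x_*)=0$ and $\nabla^2\ell(x_*)=W(x_*)$.

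**Lemma 4.1.** *Let Assumption 4.1 hold. For $x$ near $x_*$, with $e=x-x_*$ and all functions evaluated at $x$,*

$$\|g\|+\|c\|=O(\|e\|), \tag{4.1}$$

$$e=ZH^{-1}g+O(\|c\|+\|e\|^2), \tag{4.2}$$

$$\|e\|=O(\|g\|+\|c\|). \tag{4.3}$$

*Proof.* Taylor's theorem gives

$$c=A^Te+O(\|e\|^2),\qquad g=Z^T\nabla\ell=Z^TWe+O(\|e\|^2),$$

and hence (4.1). By the first equation and (2.1), $e=ZZ^Te+O(\|c\|+\|e\|^2)$. Substituting in the second gives $g=HZ^Te+O(\|c\|+\|e\|^2)$. Eliminating $Z^Te$ between these two relations proves (4.2). Absorbing the term $O(\|e\|^2)$ into the left side proves (4.3). ∎

**Lemma 4.2.** *Under Assumption 4.1,*

$$y_k-x_*=O(\|e_k\|),\qquad c(y_k)=O(\|e_k\|^2),\qquad c(y_k)=O(\mu_i).$$

*Proof.* The first bound follows from $y_k-x_k=O(\|c(x_k)\|)$ and (4.1). Now let $k$ be large.

If (2.4b) fails, then $\beta_k=1$ by Lemma 3.1, so $c(y_k)=O(\|c(x_k)\|^2)$ by (3.1). The other two bounds follow from (4.1) and Lemma 3.3.

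If (2.4b) holds, then $c(y_k)=c(x_k)=O(\mu_i)$. Condition (2.4c) also holds, because $H(x_k)$ is positive definite. Since the stage has not stopped, (2.4a) fails, and so $\mu_i<\|g(x_k)\|^2=O(\|e_k\|^2)$. ∎

From now on $g_k,H_k,Z_k$ denote values at $y_k$, and $\delta_k=H_kh_k+g_k$ is the Newton residual. For large $k$, every trial step at $y_k$ satisfies $0\ge q_{y_k}(h)\ge-\|g_k\|\|h\|+\frac\alpha2\|h\|^2$. Hence

$$\|h\|\le2\|g_k\|/\alpha. \tag{4.4}$$

**Theorem 4.1.** *Under Assumption 4.1,*

$$e_{k+1}=Z_kH_k^{-1}\delta_k+O(\|e_k\|^2). \tag{4.5}$$

*In particular, the convergence is Q-superlinear if $\delta_k=o(\|g_k\|)$, and Q-quadratic if $\delta_k=O(\|g_k\|^2)$.*

*Proof.* By (4.1), Lemma 4.2 and (4.4), both $g_k$ and $h_k$ are $O(\|e_k\|)$. Equation (4.2) at $y_k$, with Lemma 4.2, and equation (2.2) give respectively

$$y_k-x_*=Z_kH_k^{-1}g_k+O(\|e_k\|^2),\qquad x_{k+1}-y_k=Z_kh_k+O(\|e_k\|^2).$$

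Their sum is (4.5). The two rates follow because $g_k=O(\|e_k\|)$. ∎

Both theorems of [6] are now proved. The lemmas of [6] also show that the shrinking trust region does not prevent small residuals. This fact is what makes Theorem 4.1 applicable, so we prove it too.

**Theorem 4.2.** *Under Assumption 4.1, for all large $k$ the first trial step is accepted, $\Delta_k=\bar\Delta_i$, and $\|\delta_k\|\le\epsilon\|g_k\|$. Moreover $\|H_k^{-1}g_k\|=o(\Delta_k)$. If $\epsilon=0$, the convergence is therefore Q-quadratic with no hypothesis on the residuals.*

*Proof.* Write $p=p_{\mu_i}$, and let $h$ be any trial step at $y_k$. We have $\|h\|^3=O(\mu_i)$ by (2.3), and $c(y_k)=O(\mu_i)$ by Lemma 4.2. So Lemma 2.1 gives

$$p(u_{y_k}(h))-p(y_k)-q_{y_k}(h)=O\Big(\|h\|^3+\frac{\|c(y_k)\|\|h\|^3+\|h\|^6}{\mu_i}\Big)=O(\|h\|^3).$$

By (2.5) and (4.4), $-q_{y_k}(h)$ is at least a fixed positive multiple of $\|h\|^2$. Thus $r=1+O(\bar\Delta_i)$, and no step is rejected from some iteration $k_0$ on. The radius updates then give $\Delta_k\ge\min\{\Delta_{k_0},\bar\Delta_i\}$. Hence $\Delta_k=\bar\Delta_i$ for large $k$.

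It remains to bound $g_k$. Since $c(y_k)=O(\mu_i)$, we have $p(y_k)=\ell(y_k)+O(\mu_i)$. Also $y_k-x_*=Z_kH_k^{-1}g_k+O(\mu_i+\|g_k\|^2)$, by (4.2) and (4.3). Expanding $\ell$ about $x_*$ and using the Lipschitz continuity of $W$, we obtain

$$p(y_k)-f(x_*)=\tfrac12g_k^TH_k^{-1}g_k+O(\mu_i+\|g_k\|^3). \tag{4.6}$$

Let $j$ be the first iteration of stage $i$, so that $x_j=z_{i-1}$. By (3.3), $p(y_k)\le p(y_j)$. Applying (4.6) to both sides and absorbing the cubic terms gives

$$\|g_k\|^2=O(\|g_j\|^2+\mu_i).$$

Now $g_j=O(\|e_j\|)$, and $e_j=O(\mu_{i-1}^{1/2})$ by (4.3) and the test (2.4) at $z_{i-1}$. Therefore

$$\|g_k\|=O(\mu_{i-1}^{1/2})=o(\mu_{i-1}^{2/5})=o(\Delta_k).$$

For large $k$ it follows that $(1+\epsilon)\|g_k\|/\alpha\le\Delta_k$. So (2.7) applies, and $\|\delta_k\|\le\epsilon\|g_k\|$. If $\epsilon=0$, then $\delta_k=0$ and (4.5) gives the quadratic rate. ∎

## 5. Concluding Remarks

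Once the stages are known to terminate, Lemma 3.3 and Theorem 3.1 use only two properties of $h_k$: descent of the penalty function and the bound $\|h_k\|\le\bar\Delta_i$. They therefore hold for any approximation to $H$ for which the stages terminate. We have not reproved [6, Lemma 3.7], which gives $g(x_k)\to0$ even when there are infinitely many limit points, because neither theorem needs it.

A restriction on $\sigma$ cannot be omitted from Theorem 4.1. Take $f(s,t)=s^2/2$, $c(s,t)=t$, $x_0=(0,1)$ and $\sigma>\frac12$. Then $x_k=(0,t_k)$ and $g_k=h_k=\delta_k=0$, while (2.8) reads $\beta\le2(1-\sigma)$. Hence $t_{k+1}\ge(2\sigma-1)t_k>0$. The iterates converge to the solution, but not superlinearly.
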